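\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{defn}[prop]{Definition}
\newtheorem{example}[prop]{Example}
\newtheorem{remark}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\coup}{\mathcal{C}}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\GWC}{\mathsf{GW}_{\mathsf{C}}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\D}{\mathsf{D}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
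\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\para}[1]{\vspace{2mm}\noindent\textbf{#1}}

\title{Distances Between Random Network Models of Different Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The parameterized Gromov-Wasserstein distance of G\'omez, Ma, Needham and Wang compares two random network models using a single node coupling for all outcomes. We ask how far a model moves when only its number of nodes changes, from $n$ to $m$, and show that the answer is governed by the Euclidean algorithm. For every orthogonally invariant model we compute the distance exactly from the remainders of the pair $(m,n)$. The large-size limit is a function of $n/m$ that is differentiable at every irrational and has a corner at every rational. The same function gives an asymptotically sharp lower bound over a class of models that includes graphons and samples from metric measure spaces. For Erd\H{o}s--R\'enyi models we find the exact distance when $n$ divides $m$ or $m\le\sqrt2\,n$, and show that passing to an induced subgraph stops being optimal at the ratio $\sqrt2$. The main tool is a new matrix inequality: among all couplings of two finite uniform measures, the one built by the Euclidean algorithm has the largest nuclear norm.
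\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

\para{Motivating examples.}
Suppose that two laboratories record many networks produced by the same random mechanism, one on $n$ nodes and the other on $m\ge n$ nodes. To interpret a distance between their datasets, one needs to know how much of it is caused by the difference in size. Most random network models come in every size, so the issue is a general one:
\begin{itemize}[leftmargin=*]
\item \textbf{Random graphs.} An edge probability, a block model or a graphon defines a random graph on any number of nodes.
\item \textbf{Random metric spaces.} Any number of points can be sampled from a metric measure space, and their pairwise distances recorded.
\item \textbf{Random weighted networks.} Gaussian noise matrices and Gram matrices of Gaussian vectors are standard null models in every dimension.
\end{itemize}
Each example gives a sequence of models $\cX_1,\cX_2,\dots$ indexed by size. Our question is: \emph{what is the distance from $\cX_n$ to $\cX_m$, and which alignment of the nodes realizes it?}

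\para{Parameterized Gromov-Wasserstein distance.}
The Gromov-Wasserstein (GW) distance~\cite{Memoli,ChowdhuryMemoli} compares two fixed networks. G\'omez, Ma, Needham and Wang~\cite{GMNW} extended it to parameterized families of networks, and in particular to random models. Let $\cX$ and $\cY$ be given by random matrices $A\in\R^{n\times n}$ and $B\in\R^{m\times m}$, with uniform measures on the nodes. For the cost structure $\mathsf C$ of~\cite[Example 3.19]{GMNW} with exponents $p=q=2$, the choice implemented there, the distance is
\begin{equation}\label{eq:GWC}
\GWC(\cX,\cY)=\frac12\inf_{\pi}\inf_{(A,B)}\Big(\E\sum_{i,j=1}^n\sum_{a,b=1}^m|A_{ij}-B_{ab}|^2\,\pi_{ia}\pi_{jb}\Big)^{1/2}.
\end{equation}
The outer infimum is over couplings $\pi$ of the node measures, and the inner one is over joint laws of $A$ and $B$. The node coupling is fixed before the networks are drawn.

Exact values of GW-type distances are rare. They are known, for suitable costs, between spheres~\cite{Arya} and between certain Gaussian measures~\cite{Delon}. For $\GWC$, the paper~\cite{GMNW} gives lower bounds and consistent estimators, and its experiments on random graphs use models of equal size. We know of no earlier evaluation of~\eqref{eq:GWC} for any of the above models at different sizes.

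\para{Aligning nodes by the Euclidean algorithm.}
Here is a greedy way to couple $n$ nodes with $m\ge n$ nodes. Give each of the $n$ nodes one whole node of the larger set, and repeat while this is possible. The $m\bmod n$ leftover nodes now form the smaller set, so exchange the roles of the two sets and continue. For $n=3$ and $m=5$ the result is
\[
\pi_{3,5}=\frac1{15}\begin{pmatrix}3&0&0&2&0\\0&3&0&0&2\\0&0&3&1&1\end{pmatrix}.
\]
We call $\pi_{n,m}$ the \emph{Euclid coupling}. For $x\in(0,1]$, let $r_0=1$, $r_1=x$ and $r_{k+1}=r_{k-1}\bmod r_k$, continuing the sequence by zeros if it reaches zero, and put
\begin{equation}\label{eq:Lambda}
\Lambda(x)\coloneqq\frac1x\sum_{k\ge1}(r_k-r_{k+1})\sqrt{x-r_kr_{k+1}}.
\end{equation}
As an instance of our results, the Gaussian orthogonal ensemble (GOE) satisfies
\[
4\,\GWC(\cX_n,\cX_m)^2=2-2\Lambda(n/m)^2+R(n,m)\qquad\text{for all }n\le m,
\]
where $R(n,m)\in[0,2/n]$ is the explicit rational number in~\eqref{eq:R}. Up to relabeling, $\pi_{n,m}$ is the only optimal node coupling.

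\para{Contributions.}
The results of the paper are as follows.
\begin{enumerate}[leftmargin=*,itemsep=1ex]
\item \textbf{An extremal property of the Euclid coupling.}
Theorem~\ref{thm:euclid} shows that $\pi_{n,m}$ is, up to relabeling, the unique coupling of largest nuclear norm, and that this norm is $\Lambda(n/m)$. The matrix itself is known. Loukaki~\cite{Loukaki} and Etkind and Lev~\cite{EtkindLev} proved that it has the smallest possible support, a property shared by every extreme coupling when $n$ and $m$ are coprime. Our theorem singles it out among them. We also determine where $\Lambda$ is differentiable and the size of each of its corners (Proposition~\ref{prop:profile}).

\item \textbf{Exact distances for isotropic models.}
Theorem~\ref{thm:isotropic} solves both optimization problems in~\eqref{eq:GWC}, for all $n\le m$ and every orthogonally invariant model with finite second moments.

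\item \textbf{A threshold for Erd\H{o}s--R\'enyi models.}
Theorem~\ref{thm:ER} gives the distance between $G(n,\rho)$ and $G(m,\rho)$ when $m\le\sqrt2\,n$ or $n\mid m$. For $n\ge3$ and every $\rho\in(0,1)$, it is optimal to let the smaller graph be the subgraph of the larger one induced on $n$ fixed nodes if and only if $m\le\sqrt2\,n$.

\item \textbf{Sharp bounds for sampled models.}
Theorem~\ref{thm:sampled} bounds the distance from both sides for graphon models, samples from metric measure spaces, and their weighted analogues. The lower bound is again given by $\Lambda$. For a nonconstant model and $n\to\infty$, the distance tends to zero exactly when $n/m\to1$. As a consequence, the Wasserstein lower bound of~\cite[Theorem 3]{GMNW} can tend to zero while $\GWC$ does not (Corollary~\ref{cor:gap}).
\end{enumerate}

\para{Outline.}
Sec.~\ref{sec:prelim} fixes notation and collects standard facts. Sec.~\ref{sec:euclid} studies the Euclid coupling and uses no probability. Sec.~\ref{sec:distances} applies it to the three classes of models. Sec.~\ref{sec:examples} evaluates small cases and states what remains open.

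\section{Preliminary Concepts and Notation}
\label{sec:prelim}

\subsection{Basic Terminology for Matrices}
We write $[n]=\{1,\dots,n\}$, $\one$ for an all-ones vector, $J=\one\one^\top$, and $\langle M,M'\rangle=\tr(M^\top M')$. The \emph{Schatten norm} $\|M\|_{S_s}$ is the $\ell^s$ norm of the singular values of $M$. It is strictly convex for $1<s<\infty$. The cases $s=1$ and $s=2$ are the \emph{nuclear norm} $\|M\|_*$ and the \emph{Frobenius norm} $\|M\|_F$. Two matrices are \emph{equivalent} if they differ by permutations of the rows and of the columns.

\subsection{Random Network Models and Their Distances}
A \define{model} on $n$ nodes is the law of a random real symmetric $n\times n$ matrix $A$ with $\E\|A\|_F^2<\infty$. The set $\coup(n,m)$ of \define{node couplings} consists of the nonnegative $n\times m$ matrices with row sums $1/n$ and column sums $1/m$. Their entries are at most $1/m$, so $\|\pi\|_F^2\le1/m$. A node coupling is \emph{optimal} if it attains the outer infimum in~\eqref{eq:GWC}.

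It is convenient to work with $\D\coloneqq4\,\GWC^2$. Expanding the square in~\eqref{eq:GWC} gives
\begin{equation}\label{eq:expand}
\D(\cX,\cY)=\frac{\E\|A\|_F^2}{n^2}+\frac{\E\|B\|_F^2}{m^2}-2\sup_{\pi\in\coup(n,m)}\ \sup_{(A,B)}\E\langle A,\pi B\pi^\top\rangle.
\end{equation}
If $n\le m$ and $\pi=\sum_{k=1}^n\sigma_ku_kv_k^\top$ is a singular value decomposition, then
\begin{equation}\label{eq:svd}
\langle A,\pi B\pi^\top\rangle=\sum_{k,l=1}^n\sigma_k\sigma_l\,(u_k^\top Au_l)(v_k^\top Bv_l).
\end{equation}
We call $U=\sum_{k=1}^nu_kv_k^\top$ a \emph{polar factor} of $\pi$. Its rows are orthonormal, and $U=(\pi\pi^\top)^{-1/2}\pi$ if $\pi$ has rank $n$.

If $(A,A')$ is a joint realization of models $\cX,\cX'$ on $n$ nodes, then gluing joint laws and applying Minkowski's inequality gives
\begin{equation}\label{eq:stability}
|\GWC(\cX,\cY)-\GWC(\cX',\cY)|\le\frac1{2n}\big(\E\|A-A'\|_F^2\big)^{1/2}.
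\end{equation}

\begin{remark}[Unbounded Weights]
The laws in~\cite{GMNW} have compact support. We assume only second moments, in order to include Gaussian weights. Empirical laws converge almost surely in the $2$-Wasserstein distance (by the law of large numbers and~\cite[Theorem 6.9]{Villani}). So by~\eqref{eq:stability}, every distance below is still the almost sure limit of the empirical estimates of~\cite[Sec.~4.4]{GMNW}.
\end{remark}

\subsection{Transportation Polytopes and Matchings}
We identify a nonnegative matrix $P$ with the weighted bipartite graph on its rows and columns that has an edge $ij$ of weight $P_{ij}$ whenever $P_{ij}>0$. The nonnegative matrices with prescribed row and column sums of equal total form a nonempty polytope. Its extreme points are exactly the members whose graph is a forest~\cite{Brualdi}.

For $z>0$, the \define{matching polynomial}~\cite{HeilmannLieb} of such a weighted graph $G$ is
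\[
Z_z(G)\coloneqq\sum_{M}\prod_{e\in M}zP_e^2,
\]
where $M$ runs over all matchings of $G$, including the empty one. It is nondecreasing in each weight. Sorting matchings by the partner of a vertex $w$ gives
\begin{equation}\label{eq:deletion}
Z_z(G)=Z_z(G-w)+z\sum_{w'\sim w}P_{ww'}^2\,Z_z(G-w-w').
\end{equation}
By the Cauchy--Binet formula, $\det(I+zPP^\top)=\sum_{|S|=|T|}z^{|S|}\det(P_{S,T})^2$. A forest has at most one perfect matching, and therefore
\begin{equation}\label{eq:det}
\det(I+zPP^\top)=Z_z(P)\qquad\text{if the graph of $P$ is a forest.}
\end{equation}

\section{The Euclid Coupling}
\label{sec:euclid}

\subsection{Construction and Singular Values}

\subsubsection{Main Definition}
Let $\mathcal T(n,m)\coloneqq nm\,\coup(n,m)$ be the polytope of nonnegative $n\times m$ matrices with row sums $m$ and column sums $n$.

\begin{defn}[Euclid Coupling]\label{def:euclid}
Define $E_{n,m}\in\mathcal T(n,m)$ recursively by
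\[
E_{n,n}=nI_n,\qquad E_{n,m}=\big[\,nI_n\ \big|\ E_{n,m-n}\,\big]\ \text{ if }n<m,\qquad E_{n,m}=E_{m,n}^\top\ \text{ if }n>m.
\]
The \define{Euclid coupling} is $\pi_{n,m}\coloneqq E_{n,m}/(nm)$.
\end{defn}

Up to equivalence, $E_{n,m}$ is the array of~\cite{Loukaki,EtkindLev}. It is also what the greedy coupling algorithm of~\cite{Kocaoglu} produces from two uniform distributions.

\subsubsection{Singular Values}
The spectrum can be read off from the remainders.

\begin{prop}\label{prop:spectrum}
Let $n\le m$, and let $r_0=m$, $r_1=n,\ \dots,\ r_K=\gcd(n,m)$, $r_{K+1}=0$ be the remainders in the Euclidean algorithm. The eigenvalues of $E_{n,m}E_{n,m}^\top$ are $nm-r_kr_{k+1}$ with multiplicity $r_k-r_{k+1}$, for $1\le k\le K$.
\end{prop}

\begin{proof}
We use induction on $K$. Write $m=an+r$ with $r=r_2$. Then $E_{n,m}$ consists of $a$ copies of $nI_n$, followed by $E_{r,n}^\top$ if $r>0$. If $r=0$, we get $E_{n,m}E_{n,m}^\top=nmI_n$. Otherwise
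\[
E_{n,m}E_{n,m}^\top=(nm-nr)I_n+E_{r,n}^\top E_{r,n}.
\]
By induction, the last matrix has eigenvalues $nr-r_kr_{k+1}$ with multiplicity $r_k-r_{k+1}$ for $k\ge2$, together with $n-r$ zeros.
\end{proof}

Dividing the remainders by $m$ and comparing with~\eqref{eq:Lambda}, we obtain $\|\pi_{n,m}\|_*=\Lambda(n/m)$. The Frobenius norm will enter through
\begin{equation}\label{eq:R}
R(n,m)\coloneqq\frac1n+\frac1m-2\|\pi_{n,m}\|_F^2=\frac1n+\frac1m-\frac{2}{n^2m^2}\sum_{k=1}^K(r_k-r_{k+1})(nm-r_kr_{k+1}).
\end{equation}

\subsection{The Extremal Property}

\begin{theorem}\label{thm:euclid}
Let $n\le m$ and $1\le s\le2$. Every $\pi\in\coup(n,m)$ satisfies $\|\pi\|_{S_s}\le\|\pi_{n,m}\|_{S_s}$, with equality if and only if $\pi$ is equivalent to $\pi_{n,m}$. In particular,
\[
\max_{\pi\in\coup(n,m)}\|\pi\|_*=\Lambda(n/m).
\]
\end{theorem}

\begin{remark}[Range of Exponents]
The endpoint $s=2$ is an elementary instance of the old problem of maximizing the sum of squares of a contingency table (see, e.g.,~\cite{Messatfa}). We include it because it is needed later, and claim no novelty for it. For $s<2$ the norm is not a sum over entries. Nor does the theorem come from a majorization of singular values, since it fails for large $s$. Indeed, the squared singular values of $E_{3,4}$ are $12,9,9$, while those of
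\[
\begin{pmatrix}3&1&0&0\\0&2&2&0\\0&0&1&3\end{pmatrix}\in\mathcal T(3,4)
\]
are $12,10,6$.
\end{remark}

We will compare matching polynomials and then integrate over $z$. This is the classical method for the energy of trees~\cite{Gutman}; see~\cite{BrualdiEtAl} for weighted trees. The comparison rests on the next lemma. Enlarging the largest fractional entry of a row is a move that also appears in Loukaki's argument for supports~\cite[Proposition 2.1]{Loukaki}. Here the effect of the move depends on the whole forest, and the main task is to find a place where it helps.

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Let $z>0$ and $\alpha\ge1$. Let $P$ be a nonnegative matrix with column sums $1$ and row sums $\alpha$ whose graph is a forest. Suppose that some row has fewer than $\lfloor\alpha\rfloor$ entries equal to $1$. Then there is a nonnegative matrix $P'$ with the same row and column sums, whose graph is a forest, such that $Z_z(P')>Z_z(P)$ and $\|P'\|_F>\|P\|_F$.
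\end{lemma}

\begin{proof}
Write $Z=Z_z$ and $N=\lfloor\alpha\rfloor$, and let $G$ be the graph of $P$. Let $f_k\le N$ be the number of ones in row $k$, and call the row \emph{deficient} if $f_k<N$. Call an entry \emph{fractional} if it lies in $(0,1)$. The fractional entries of a deficient row sum to $\alpha-f_k\ge1$. Let each deficient row \emph{select} one column in which it has its largest fractional entry.

\smallskip\noindent\emph{Step 1: choice of a column.}
We claim that some selected column $j$ is selected by every deficient row adjacent to it. Suppose not, and start at a deficient row $i_0$. Given $i_t$, let $j_t$ be the column that it selects, and let $i_{t+1}$ be a deficient neighbor of $j_t$ that does not select $j_t$. Then $i_{t+1}\ne i_t$ and $j_{t+1}\ne j_t$. So $i_0,j_0,i_1,j_1,\dots$ is an infinite walk that never backtracks, which is impossible in a finite forest.

Fix such a column $j$. Let $K$ be the set of rows adjacent to it, and put $b_k=P_{kj}$ for $k\in K$. These numbers sum to $1$ and one of them is fractional, so all of them are fractional.

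\smallskip\noindent\emph{Step 2: choice of a row.}
Let $H=G-j$. For $k\in K$ and a column $l\ne j$, put
\[
\phi_k=\frac{Z(H-k)}{Z(H)},\qquad\psi_{kl}=\frac{Z(H-k-l)}{Z(H-k)}\in(0,1],\qquad C_k=\sum_{l\ne j}P_{kl}^2\,\psi_{kl}.
\]
By~\eqref{eq:deletion},
\begin{equation}\label{eq:cavity}
Z(G)=Z(H)\Big(1+z\sum_{k\in K}b_k^2\phi_k\Big)\qquad\text{and}\qquad\phi_k=\frac1{1+zC_k}.
\end{equation}
If $P_{kl}=1$, then $l$ is isolated in $H-k$, so $\psi_{kl}=1$. Hence $C_k\ge N$ when $k$ is not deficient. If $k\in K$ is deficient, then $b_k$ is its largest fractional entry by Step 1, and so
\[
C_k\le f_k+b_k(\alpha-f_k-b_k)\le f_k+b_k(N+1-f_k-b_k)=N-(1-b_k)(N-f_k-b_k)\le N.
\]
Thus $\phi$ is at least as large at each deficient row of $K$ as at each row of $K$ that is not deficient.

Among the deficient rows of $K$, let $i$ maximize $b_i(1-b_i)\phi_i$, and put $a=b_i$. We claim that
\begin{equation}\label{eq:key}
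b_k\phi_k\le(1-a)\phi_i\qquad\text{for all }k\in K\setminus\{i\}.
\end{equation}
Note that $b_k\le1-a$. If $k$ is not deficient, then $\phi_k\le\phi_i$ and~\eqref{eq:key} follows. If $k$ is deficient, then $a\,b_k\phi_k\le(1-b_k)b_k\phi_k\le a(1-a)\phi_i$, which again gives~\eqref{eq:key}. Multiply~\eqref{eq:key} by $b_k$, sum over $k\ne i$, and substitute in~\eqref{eq:cavity}. The result is
\begin{equation}\label{eq:before}
Z(G)\le Z(H)+z\big(a^2+(1-a)^2\big)Z(H-i).
\end{equation}

\smallskip\noindent\emph{Step 3: the exchange.}
The fractional entries of row $i$ outside column $j$ are each at most $a$, and they sum to $\alpha-f_i-a\ge1-a$. Remove a total mass $1-a$ from them by emptying them one after another, so that at most one is partly emptied. Let $L$ be the set of columns affected, and let $d_l>0$ be the mass removed from $P_{il}$ for $l\in L$. Replace column $j$ by the unit vector with its $1$ in row $i$. Finally, add to the block $(K\setminus\{i\})\times L$ a nonnegative matrix $Q$ with row sums $b_k$ and column sums $d_l$ whose graph is a forest. Such a $Q$ exists because both lists sum to $1-a$. The resulting matrix $P'$ has the same row and column sums as $P$.

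Let $G'$ be the weighted graph just before $Q$ is added. Its edges are edges of $G$. A path in $G$ between two vertices of $(K\setminus\{i\})\cup L$ has one of the forms
\[
k,j,k',\qquad k,j,i,l,\qquad l,i,l'.
\]
Each of these uses an edge that is missing from $G'$. The vertices of $(K\setminus\{i\})\cup L$ therefore lie in distinct components of $G'$, and adding the forest $Q$ creates no cycle.

\smallskip\noindent\emph{Step 4: the comparison.}
The loss in row $i$ satisfies
\begin{equation}\label{eq:loss}
\sum_{l\in L}\big(P_{il}^2-(P'_{il})^2\big)=\sum_{l\in L}d_l(2P_{il}-d_l)<2a(1-a).
\end{equation}
In $G'$, column $j$ is a leaf joined to $i$ with weight $1$, and $G'-i-j=H-i$. Apply~\eqref{eq:deletion} at $i$, and use $Z(H)=(1+zC_i)Z(H-i)$, $\psi_{il}\le1$ and~\eqref{eq:loss}:
\[
Z(P')\ge Z(G')=Z(H-i)\Big(1+z+z\sum_{l\ne j}(P'_{il})^2\psi_{il}\Big)>Z(H)+z\big(1-2a(1-a)\big)Z(H-i).
\]
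Since $1-2a(1-a)=a^2+(1-a)^2$, inequality~\eqref{eq:before} gives $Z(P')>Z(P)$.

The sum of squares in column $j$ grows by at least $1-a^2-(1-a)^2=2a(1-a)$. This exceeds the loss~\eqref{eq:loss}, and no other entry decreases. Hence $\|P'\|_F>\|P\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
We work in $\mathcal T(n,m)$, beginning with its extreme points.

\smallskip\noindent\emph{Determinants.}
We claim that for all $n,m\ge1$ and $z>0$, every maximizer of $\det(I+zPP^\top)$ among the finitely many extreme points is equivalent to $E_{n,m}$. We use induction on $n+m$. The claim is invariant under transposition, so assume $n\le m$. Let $P$ be a maximizer. By~\eqref{eq:det} and Lemma~\ref{lem:exchange}, applied to $P/n$ with parameter $zn^2$, every row of $P$ contains an entry $n$. Such an entry is the only nonzero entry of its column. This settles the case $n=m$. If $n<m$, we may permute the columns so that $P=[\,nI_n\mid P_1\,]$ with $P_1\in\mathcal T(n,m-n)$. A matrix of this form is extreme exactly when $P_1$ is, and
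\[
\det(I+zPP^\top)=(1+zn^2)^n\det\Big(I+\frac{z}{1+zn^2}P_1P_1^\top\Big).
\]
So $P_1$ is a maximizer for the parameter $z/(1+zn^2)$. By induction $P_1$ is equivalent to $E_{n,m-n}$, and hence $P$ is equivalent to $E_{n,m}$.

\smallskip\noindent\emph{Norms of extreme points.}
The same induction applies to the Frobenius norm, using $\|P\|_F^2=n^3+\|P_1\|_F^2$. For $1\le s<2$, a change of variables shows that $\sigma^s=\gamma_s\int_0^\infty\log(1+z\sigma^2)\,z^{-1-s/2}\,dz$ for all $\sigma\ge0$, with a constant $\gamma_s>0$. Therefore
\[
\|P\|_{S_s}^s=\gamma_s\int_0^\infty\log\det(I+zPP^\top)\,z^{-1-s/2}\,dz.
\]
So for $1\le s\le2$, every extreme point that is not equivalent to $E_{n,m}$ has strictly smaller $S_s$ norm than $E_{n,m}$.

\smallskip\noindent\emph{The whole polytope.}
The inequality now follows by convexity. Moreover, any maximizer is a convex combination $P=\sum_t\lambda_tP_t$, with all $\lambda_t>0$, of matrices equivalent to $E_{n,m}$. We must show that the $P_t$ coincide. For $s>1$ this is strict convexity.

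For $s=1$, choose $U$ of operator norm at most $1$ with $\langle U,P\rangle=\|P\|_*$. Then $\langle U,P_t\rangle=\|P_t\|_*$ for each $t$. Each $P_t$ contains the columns of $nI_n$, so it has rank $n$. Its singular vectors therefore satisfy $u_k^\top Uv_k=1$, and thus $U^\top u_k=v_k$, for all $k\le n$. That is, $U=(P_tP_t^\top)^{-1/2}P_t$. In particular, all $P_t$ have the same row space. Because of the columns of $nI_n$, the nonnegative vectors in this space are exactly the nonnegative combinations of the rows of $P_t$. These rows span the extreme rays of that cone and have sum $m$, so they are determined up to order. Hence $P_t=S_tP_1$ for a permutation matrix $S_t$. Taking polar factors gives $U=S_tU$, and $UU^\top=I$ gives $S_t=I$.
\end{proof}

\subsection{Regularity of the Maximal Value}
The next result describes how the maximum depends on the ratio of sizes.

\begin{prop}\label{prop:profile}
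The function $\Lambda$ has the following properties.
\begin{enumerate}[leftmargin=*]
\item For $0<x\le1$, we have $x\le\Lambda(x)\le\min\{\sqrt x,\ x+(1-x)^2\}$.
\item It is locally Lipschitz on $(0,1]$ and differentiable at every irrational.
\item At a rational $c/d\in(0,1)$ in lowest terms, the left derivative exceeds the right derivative by
\[
\frac dc\Big(\sqrt{cd}-\sqrt{cd-1}+\frac1{\sqrt{cd}}\Big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Here $r_k=r_k(x)$ are the remainders in~\eqref{eq:Lambda}.

(1) The weights $(r_k-r_{k+1})/x$ are nonnegative and sum to $1$. Since $r_kr_{k+1}\le r_1r_2\le x(1-x)$, each square root in~\eqref{eq:Lambda} lies in $[x,\sqrt x]$. If $x\le1/2$, then $\sqrt x-x\le1/4\le(1-x)^2$. If $x>1/2$, then $r_2=1-x$ and the first square root equals $x$, so
\[
\Lambda(x)-x\le\frac{1-x}{x}(\sqrt x-x)=\frac{(1-x)^2}{x+\sqrt x}\le(1-x)^2.
\]

(2) Write $\Lambda(x)=\sqrt x-x^{-1}\sum_{k\ge1}\varepsilon_k(x)$, where
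\[
\varepsilon_k=(r_k-r_{k+1})\big(\sqrt x-\sqrt{x-r_kr_{k+1}}\big)=\frac{(r_k-r_{k+1})\,r_kr_{k+1}}{\sqrt x+\sqrt{x-r_kr_{k+1}}}.
\]
We use standard facts on continued fractions~\cite{Khinchin}. The set $\{r_{k+1}>0\}$ is a disjoint union of open intervals, one for each value of the first $k$ partial quotients. On such an interval, with convergents $p_j/q_j$,
\[
r_k=|q_{k-1}x-p_{k-1}|,\qquad r_{k+1}=|q_kx-p_k|,\qquad 0<r_{k+1}<r_k\le1/q_k,\qquad q_k\ge2^{(k-1)/2}.
\]
At one endpoint $r_{k+1}\to0$, and at the other $r_k-r_{k+1}\to0$. So $\varepsilon_k$ tends to zero at both endpoints, and it vanishes outside these intervals.

Fix $x_1>0$ and restrict to $x\ge x_1$. On each interval, the numerator of $\varepsilon_k$ is at most $q_k^{-3}$ and its derivative is at most $4/q_k$ in absolute value. The denominator is at least $\sqrt{x_1}$. Its derivative is bounded in terms of $x_1$, because $x-r_kr_{k+1}\ge x^2$ and $|(r_kr_{k+1})'|\le2$. Hence $\varepsilon_k$ is Lipschitz on $[x_1,1]$ with constant $O(2^{-k/2})$. These constants are summable, so $\Lambda$ is Lipschitz there. Each $\varepsilon_k$ is smooth near any irrational, and dominated convergence of the difference quotients gives differentiability.

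(3) Let $x_0=c/d$, and let $K$ be the index with $r_K(x_0)=1/d$ and $r_{K+1}(x_0)=0$. The last partial quotient $a_K$ of $x_0$ is at least $2$. Near $x_0$, the terms $\varepsilon_k$ with $k<K$ are smooth, the functions $r_{K-1}$ and $r_K$ are affine, and $r_{K-1}-a_Kr_K=\pm(dx-c)$ changes sign at $x_0$. Put $t=|x-x_0|$, and note that $\sum_{k\ge l}\varepsilon_k\le r_l^3/\sqrt x$ for every $l$.

On the side where $r_{K-1}-a_Kr_K>0$, we have $r_{K+1}=td$, so
\[
\sum_{k\ge K}\varepsilon_k=\frac{t}{2\sqrt{cd}}+O(t^2).
\]
On the other side, $r_{K+1}=r_K-td$ and $r_{K+2}=td$. The terms $k=K$ and $k=K+1$ then give
\[
\sum_{k\ge K}\varepsilon_k=t\big(\sqrt{cd}-\sqrt{cd-1}\big)+\frac{t}{2\sqrt{cd}}+O(t^2).
\]
Adding the two slopes and dividing by $x_0$ gives the stated jump.
\end{proof}

\section{Exact Values and Estimates for Parameterized Gromov-Wasserstein Distances}
\label{sec:distances}

Throughout this section, $n\le m$ and $\D=4\,\GWC^2$.

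\subsection{Isotropic Models}

\subsubsection{The Distance Formula}
We first treat models whose law is the same in every orthonormal basis.

\begin{defn}[Isotropic Model]
A model $\cX_m$ on $m\ge2$ nodes, given by a random matrix $B$, is \define{isotropic} if $OBO^\top$ has the law of $B$ for every orthogonal matrix $O$. We write $\cX_n$ for the law of the upper left $n\times n$ corner of $B$, and put $\beta=\E B_{12}^2$ and $\kappa=\E B_{11}^2-\beta$.
\end{defn}

\begin{theorem}\label{thm:isotropic}
Every isotropic model satisfies
\[
\D(\cX_n,\cX_m)=2\beta\big(1-\Lambda(n/m)^2\big)+\kappa\,R(n,m).
\]
The value is attained by the node coupling $\pi_{n,m}$ and the joint law $A=UBU^\top$, where $U$ is the polar factor of $\pi_{n,m}$. Unless $B=0$ almost surely, the optimal node couplings are exactly those equivalent to $\pi_{n,m}$.
\end{theorem}

\begin{proof}
Isotropy gives $\E(v_k^\top Bv_l)^2=\beta+\kappa\delta_{kl}$ for every orthonormal family $(v_k)$. The corner inherits orthogonal invariance, so the same identity holds for a matrix $A$ of law $\cX_n$. Using the vectors $(e_1\pm e_2)/\sqrt2$, we get $\beta=\frac14\E(B_{11}-B_{22})^2\le\E B_{11}^2$. Thus $\kappa\ge0$.

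Fix $\pi\in\coup(n,m)$. The Cauchy--Schwarz inequality, applied to each term of~\eqref{eq:svd}, shows that every joint law satisfies
\begin{equation}\label{eq:CS}
\E\langle A,\pi B\pi^\top\rangle\le\sum_{k,l}\sigma_k\sigma_l(\beta+\kappa\delta_{kl})=\beta\|\pi\|_*^2+\kappa\|\pi\|_F^2.
\end{equation}
Let $U$ be a polar factor of $\pi$. It consists of the first $n$ rows of an orthogonal matrix, so $A=UBU^\top$ has law $\cX_n$. For this choice $u_k^\top Au_l=v_k^\top Bv_l$, and~\eqref{eq:CS} is an equality.

By Theorem~\ref{thm:euclid}, each norm in~\eqref{eq:CS} is maximized exactly at the couplings equivalent to $\pi_{n,m}$. The coefficients $\beta,\kappa$ are nonnegative, and both vanish only if $B=0$ almost surely. It remains to substitute in~\eqref{eq:expand}, using $\E\|A\|_F^2/n^2=\beta+\kappa/n$ and $\E\|B\|_F^2/m^2=\beta+\kappa/m$.
\end{proof}

The solution of the inner problem for a fixed $\pi$ is modeled on the classical optimal coupling of Gaussian vectors~\cite{OlkinPukelsheim}, where a nuclear norm arises in the same way.

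\subsubsection{Examples of Isotropic Models}

\begin{example}[Gaussian Noise]\label{ex:GOE}
The GOE has independent centered Gaussian entries on and above the diagonal, with variance $2$ on it and $1$ above it. Here $\beta=\kappa=1$, which gives the formula in the introduction.
\end{example}

\begin{example}[Gaussian Dot Products]
Let $B_{ij}=\langle\xi_i,\xi_j\rangle$ for independent vectors $\xi_i\sim N(0,\Sigma)$ in any finite dimension. This model is isotropic, with $\beta=\tr(\Sigma^2)$ and $\kappa=\tr(\Sigma^2)+(\tr\Sigma)^2$.
\end{example}

\begin{example}[Prescribed Spectrum]
Conjugating a fixed symmetric matrix by a Haar-distributed orthogonal matrix gives an isotropic model with compact support.
\end{example}

\subsection{Erd\H{o}s--R\'enyi Models}
Fix $0<\rho<1$, and let $\cG_n$ be the law of the adjacency matrix of $G(n,\rho)$. A rotation does not preserve adjacency matrices, so the inner problem needs a different argument.

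Let $c_h$ be the largest possible covariance between a Bernoulli$(\rho)$ variable and a Binomial$(h,\rho)$ variable. It is attained by the monotone coupling, so
\[
c_h=\int_{1-\rho}^1Q_h(t)\,dt-h\rho^2,
\]
where $Q_h$ is the binomial quantile function. Adding an independent summand shows that $c_h$ is nondecreasing in $h$. For $h=2$ the integral is $2\rho^2+(\rho-\rho^2)$, so
\begin{equation}\label{eq:c12}
c_1=c_2=\rho(1-\rho).
\end{equation}
This coincidence is the source of the threshold $\sqrt2$. Put
\[
\Psi(c)\coloneqq\rho(1-\rho)\Big(2-\frac1n-\frac1m\Big)+\rho^2R(n,m)-2c\,\frac{n(n-1)}{m^2}.
\]
The \define{induced subgraph coupling} is the joint law in which $A$ is the upper left $n\times n$ corner of $B$.

\begin{theorem}\label{thm:ER}
Let $h=\lceil m^2/n^2\rceil$.
\begin{enumerate}[leftmargin=*]
\item We have $\Psi(c_h)\le\D(\cG_n,\cG_m)\le\Psi(c_1)$. The upper bound is the least cost attainable with the induced subgraph coupling.
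\item If $m\le\sqrt2\,n$ or $n\mid m$, then $\D(\cG_n,\cG_m)=\Psi(c_h)$, and the optimal node couplings are exactly those equivalent to $\pi_{n,m}$. If $m\le\sqrt2\,n$, this value equals $\Psi(c_1)$.
\item If $n\ge3$ and $m>\sqrt2\,n$, the induced subgraph coupling is not optimal. With $r=\min\{n,m-n\}$ and $\eta=\min\{\rho^3(1-\rho),\rho(1-\rho)^3\}$, we have
\[
\Psi(c_1)-\D(\cG_n,\cG_m)\ge2\eta\,\frac{r(r-1)}{m^2}\Big(\big(1+\tfrac rn\big)^2-2\Big)>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\pi\in\coup(n,m)$ and a joint law of $(A,B)$. Put $P=m\pi$ and $Y=PBP^\top$. Both $A$ and $B$ have mean $\rho(J-I)$, and $\langle J-I,\pi(J-I)\pi^\top\rangle=1-\frac1n-\frac1m+\|\pi\|_F^2$. Expanding as in~\eqref{eq:expand}, the cost of these choices is
\begin{equation}\label{eq:ERcost}
\rho(1-\rho)\Big(2-\frac1n-\frac1m\Big)+\rho^2\Big(\frac1n+\frac1m-2\|\pi\|_F^2\Big)-\frac2{m^2}\sum_{i\ne j}\Cov(A_{ij},Y_{ij}).
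\end{equation}

(1) Fix $i\ne j$. Then $Y_{ij}=\sum_ew_eB_e$, where $e=\{a,b\}$ runs over pairs of distinct nodes of $[m]$ and
\[
w_e=P_{ia}P_{jb}+P_{ib}P_{ja}\le(P_{ia}+P_{ja})(P_{ib}+P_{jb})\le1,\qquad\sum_ew_e\le(m/n)^2\le h.
\]
Since $h$ is an integer, $w$ is a convex combination of $0$--$1$ vectors with at most $h$ ones. The covariance is linear in $w$, so $\Cov(A_{ij},Y_{ij})\le c_h$. By Theorem~\ref{thm:euclid} with $s=2$, the cost~\eqref{eq:ERcost} is at least $\Psi(c_h)$. Equality forces $\pi$ to be equivalent to $\pi_{n,m}$.

For the induced subgraph coupling, $\Cov(A_{ij},Y_{ij})=c_1w_{\{i,j\}}\le c_1$, so the cost is at least $\Psi(c_1)$. If $\pi=\pi_{n,m}$, then $P$ begins with the block $I_n$. In that case $w_{\{i,j\}}=1$, and the cost equals $\Psi(c_1)$.

(2) If $m\le\sqrt2\,n$, then $h\le2$, and the two bounds agree by~\eqref{eq:c12}. If $m=kn$, then $h=k^2$. Take $\pi=\pi_{n,m}$, so that $P=[\,I_n\mid\dots\mid I_n\,]$. The variables $Y_{ij}$ with $i<j$ count the edges in disjoint sets of $k^2$ pairs, so they are independent and Binomial$(h,\rho)$. Couple each $A_{ij}$ monotonically with $Y_{ij}$, using independent auxiliary randomness for different pairs. Then $A$ has law $\cG_n$ and every covariance equals $c_h$.

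In both cases $\pi_{n,m}$ is optimal. So is every equivalent coupling, because the models are invariant under relabeling. The equality condition in the proof of (1) excludes all others.

(3) The hypotheses imply $r\ge2$ and $(1+\theta)^2>2$, where $\theta=r/n$. Take $\pi=\pi_{n,m}$. By Definition~\ref{def:euclid}, $P$ has the block $\theta I_r$ in rows $1,\dots,r$ and columns $n+1,\dots,n+r$. So for $i<j\le r$, the four pairs
\[
\{i,j\},\quad\{i,n+j\},\quad\{n+i,j\},\quad\{n+i,n+j\}
\]
have weights $1,\theta,\theta,\theta^2$ in $Y_{ij}$. Consider the two events on which $B$ takes the values $(0,1,1,1)$ and $(1,0,0,0)$ at these pairs. Using an independent coin, thin each event to have probability $\eta$. Set $A_{ij}=1-B_{ij}$ on the thinned events and $A_{ij}=B_{ij}$ otherwise. For all other pairs in $[n]$, keep $A_{ij}=B_{ij}$.

Each $A_{ij}$ with $i<j$ is still Bernoulli$(\rho)$. Different pairs use disjoint sets of edges and coins, so $A$ has law $\cG_n$. For $i<j\le r$, the difference $A_{ij}-B_{ij}$ has mean zero and is independent of all edges except the four above. The covariance with $Y_{ij}$ therefore increases by exactly $\eta(2\theta+\theta^2-1)$. Substituting in~\eqref{eq:ERcost} completes the proof.
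\end{proof}

\begin{remark}[Other Exponents]
For adjacency matrices, $|A_{ij}-B_{ab}|^p$ does not depend on $p$. Theorem~\ref{thm:ER} therefore holds for all exponents $1\le p=q<\infty$ in~\cite{GMNW}, with $(2\,\GWC)^p$ in place of $\D$.
\end{remark}

\subsection{Sampled Models}

\subsubsection{Two-Sided Bounds}
The function $\Lambda$ also controls a broad class of models that have no rotational symmetry.

\begin{defn}[Sampled Model]
Let $(\xi_i)$ and $(\xi_{\{i,j\}})$ be two independent families, each of them i.i.d. Let $f$ be a measurable real function that is symmetric in its first two arguments. Put $A_{ii}=0$ and $A_{ij}=f(\xi_i,\xi_j,\xi_{\{i,j\}})$ for $i\ne j$, and assume $\E A_{12}^2<\infty$. The \define{sampled model} $\cX_n$ is the law of $(A_{ij})_{i,j\le n}$. Its \define{node variance} and \define{edge variance} are
\[
\tau_1=\Cov(A_{12},A_{13}),\qquad\tau_2=\Var(A_{12})-2\tau_1.
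\]
\end{defn}

This class contains graphon models, random geometric graphs, and distance matrices of i.i.d.\ samples. We will see that $\tau_1,\tau_2\ge0$. Every such pair occurs for a \define{Gaussian sampled model}, in which $A_{ij}=\mu+g_i+g_j+H_{ij}$ for $i<j$, with independent $g_i\sim N(0,\tau_1)$ and $H_{ij}\sim N(0,\tau_2)$.

\begin{theorem}\label{thm:sampled}
Let $\Phi(t)=4\tau_1(1-t)+2\tau_2(1-t^2)$. Every sampled model satisfies
\[
\Phi\big(\Lambda(n/m)\big)-Cn^{-1/2}\ \le\ \D(\cX_n,\cX_m)\ \le\ \Phi(n/m)+Cn^{-1/2},
\]
where $C$ depends only on $\E A_{12}^2$. For Gaussian sampled models, $|\D(\cX_n,\cX_m)-\Phi(\Lambda(n/m))|\le Cn^{-1/2}$.
\end{theorem}

The proof combines Theorem~\ref{thm:euclid} with Hoeffding's decomposition~\cite{Hoeffding}. The principle that Gaussian laws are extremal for given second moments is that of Gelbrich's bound~\cite{Gelbrich}.

\begin{proof}
Implied constants depend only on $\E A_{12}^2$.

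\smallskip\noindent\emph{Decomposition.}
Let $\mu=\E A_{12}$. For $i\ne j$, put $g_i=\E[A_{ij}\mid\xi_i]-\mu$, which does not depend on $j$, and $H_{ij}=A_{ij}-\mu-g_i-g_j$. Then $\E[H_{ij}\mid\xi_i]=0$. Conditioning on a shared index shows that the variables $g_i$ and $H_{ij}$, $i<j$, are centered and pairwise uncorrelated. Hence $\E g_i^2=\tau_1$ and $\E H_{ij}^2=\tau_2$.

Add independent diagonal entries $H_{ii}\sim N(0,2\tau_2)$, and consider the matrix $g\one^\top+\one g^\top+H$. Write $\tilde A$ and $\tilde B$ for its versions of sizes $n$ and $m$. The matrix $\tilde A+\mu J$ differs from $A$ only on the diagonal, and subtracting $\mu$ from all entries of both networks leaves~\eqref{eq:GWC} unchanged. By~\eqref{eq:stability}, and since $\GWC=O(1)$, passing to $\tilde A$ and $\tilde B$ changes $\D$ by $O(n^{-1/2})$. The first two terms of~\eqref{eq:expand} now sum to $4\tau_1+2\tau_2+O(1/n)$. Put
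\[
V=\sup_\pi\sup_{(\tilde A,\tilde B)}\E\langle\tilde A,\pi\tilde B\pi^\top\rangle,\qquad x=n/m.
\]
It suffices to prove
\begin{equation}\label{eq:V}
2\tau_1x+\tau_2x^2\le V\le2\tau_1\Lambda(x)+\tau_2\Lambda(x)^2+O(1/n),
\end{equation}
and to prove $V\ge2\tau_1\Lambda(x)+\tau_2\Lambda(x)^2$ in the Gaussian case.

\smallskip\noindent\emph{The lower bound in~\eqref{eq:V}.}
Let $\tilde A$ be the upper left corner of $\tilde B$. Then
\[
\E\tilde A_{ij}\tilde B_{ab}=\tau_1(\delta_{ia}+\delta_{ib}+\delta_{ja}+\delta_{jb})+\tau_2(\delta_{ia}\delta_{jb}+\delta_{ib}\delta_{ja})\ge\tau_1(\delta_{ia}+\delta_{jb})+\tau_2\delta_{ia}\delta_{jb}.
\]
Sum this against $\pi_{ia}\pi_{jb}$ with $\pi=\pi_{n,m}$, for which $\sum_i\pi_{ii}=x$.

\smallskip\noindent\emph{The upper bound in~\eqref{eq:V}.}
Let $\pi\in\coup(n,m)$. By the marginal conditions, we can choose its singular value decomposition with $u_1=\one/\sqrt n$, $v_1=\one/\sqrt m$ and $\sigma_1=1/\sqrt{nm}$. Then
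\begin{equation}\label{eq:coords}
u_k^\top\tilde Au_l=\sqrt n\,\big(\delta_{l1}\,u_k^\top g+\delta_{k1}\,u_l^\top g\big)+u_k^\top Hu_l.
\end{equation}
The second moment of this variable is $n\tau_1e_{kl}+\tau_2(1+\delta_{kl})$, where $e_{kl}=\delta_{k1}+\delta_{l1}+2\delta_{k1}\delta_{l1}$. The same holds for $v_k^\top\tilde Bv_l$ with $m$ in place of $n$. By the Cauchy--Schwarz inequality, under any joint law the $(k,l)$ term of~\eqref{eq:svd} has expectation at most
\[
\begin{cases}
\sigma_k\sigma_l\,\tau_2(1+\delta_{kl})&\text{if }k,l\ge2,\\
\sigma_l(\tau_1+\tau_2/n)&\text{if }k=1<l,\text{ and symmetrically},\\
(4\tau_1+2\tau_2)/n&\text{if }k=l=1.
\end{cases}
\]
Now sum over $k$ and $l$, using $\|\pi\|_F^2\le1/m$ and the bound $\|\pi\|_*\le\Lambda(x)\le1$ from Theorem~\ref{thm:euclid}.

\smallskip\noindent\emph{The Gaussian case.}
Let $U$ be the polar factor of $\pi=\pi_{n,m}$. Given $\tilde B=g\one^\top+\one g^\top+H$, build $\tilde A$ in the same way from $Ug$ and $UHU^\top$. This has the correct law, because $g$ is an isotropic Gaussian vector and $H$ is an independent multiple of a GOE matrix. By~\eqref{eq:coords} and $U^\top u_k=v_k$,
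\[
\E\big[(u_k^\top\tilde Au_l)(v_k^\top\tilde Bv_l)\big]=\sqrt{nm}\,\tau_1e_{kl}+\tau_2(1+\delta_{kl})\ge\frac{\tau_1}{\sigma_1}(\delta_{k1}+\delta_{l1})+\tau_2.
\]
Summing against $\sigma_k\sigma_l$ gives $V\ge2\tau_1\Lambda(x)+\tau_2\Lambda(x)^2$.
\end{proof}

The upper bound in Theorem~\ref{thm:sampled} is also attained, up to the error term, when $n/m\ge1/\sqrt2$. This follows from Theorem~\ref{thm:ER}, since Erd\H{o}s--R\'enyi models have $\tau_1=0$ and $\tau_2=\rho(1-\rho)$. Near $n/m=1$ the two bounds agree to first order, which gives a law valid for every sampled model.

\begin{corollary}\label{cor:ratio}
Every sampled model satisfies
\[
\D(\cX_n,\cX_m)=4(\tau_1+\tau_2)\Big(1-\frac nm\Big)+O\Big(\Big(1-\frac nm\Big)^2+n^{-1/2}\Big).
\]
If $\Var(A_{12})>0$ and $m\ge n\to\infty$, then $\GWC(\cX_n,\cX_m)\to0$ if and only if $n/m\to1$.
\end{corollary}

\begin{proof}
The expansion follows from Theorem~\ref{thm:sampled} and the bound $0\le\Lambda(x)-x\le(1-x)^2$ of Proposition~\ref{prop:profile}. It shows that the distance tends to zero if $n/m\to1$. For the converse, note that $\Phi$ is strictly decreasing on $[0,1]$ with $\Phi(1)=0$, and that $\Phi(\Lambda(x))\ge\Phi(\sqrt x)$.
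\end{proof}

\subsubsection{Comparison with the Wasserstein Lower Bound}
Forgetting the node labels turns a model $\cX_n$ into a probability measure $\overline\nu_n$ on the space of measure networks, equipped with the classical distance $\GW_2$. For compactly supported models, \cite[Theorem 3]{GMNW} states that $\W_2^{\GW_2}(\overline\nu_n,\overline\nu_m)\le\GWC(\cX_n,\cX_m)$, where the left side is the $2$-Wasserstein distance over that space. The two sides can be far apart.

\begin{corollary}\label{cor:gap}
Let $M$ be a compact metric measure space whose measure is not a point mass, and let $\cX_n$ be the law of the distance matrix of $n$ i.i.d.\ points of $M$. Then
\[
\lim_{n\to\infty}\W_2^{\GW_2}(\overline\nu_n,\overline\nu_{2n})=0,\qquad\text{whereas}\qquad\liminf_{n\to\infty}\GWC(\cX_n,\cX_{2n})>0.
\]
\end{corollary}

\begin{proof}
Let $M_n$ be the sampled network. The distance $\GW_2(M_n,M)$ is at most the $2$-Wasserstein distance between the empirical measure and the measure of $M$~\cite[Theorem 5.1]{Memoli}. It is bounded and tends to zero almost surely. So $\overline\nu_n$ converges in $\W_2^{\GW_2}$ to the point mass at $M$, which proves the first claim.

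By compactness, two independent points of $M$ lie within any given positive distance of each other with positive probability. Their distance is not almost surely zero, so its variance is positive. Theorem~\ref{thm:sampled} now gives $\liminf\D(\cX_n,\cX_{2n})\ge\Phi(1/\sqrt2)>0$.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}

\subsection{Small Gaussian Networks}
Table~\ref{tab:GOE} evaluates Theorem~\ref{thm:isotropic} for the GOE with $n=3$. The distance is not monotone in $m$: the model on three nodes is closer to the model on six nodes than to the model on five. This persists at large sizes, because $\Lambda(3/5)<\Lambda(1/2)$.

\begin{table}[ht]
\begin{tabular}{c|c|c|c|c}
$m$&eigenvalues of $E_{3,m}E_{3,m}^\top$&$\Lambda(3/m)$&$R(3,m)$&$\D(\cX_3,\cX_m)$\\\hline
4&$9,\ 9,\ 12$&0.789&$1/6$&0.923\\
5&$9,\ 13,\ 15$&0.699&$46/225$&1.228\\
6&$18,\ 18,\ 18$&0.707&$1/6$&1.167\\
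7&$18,\ 18,\ 21$&0.622&$32/147$&1.443\\
8&$18,\ 22,\ 24$&0.576&$17/72$&1.572\\
9&$27,\ 27,\ 27$&0.577&$2/9$&1.556
\end{tabular}
\medskip
\caption{Values of $\D=4\,\GWC^2$ between GOE models, rounded from the exact formula.}
\label{tab:GOE}
\end{table}

\subsection{Discussion, Limitations, and Open Questions}
A difference in size contributes a term of order one to $\GWC$, even between very large networks produced by the same mechanism. The effect comes from using one node coupling for all outcomes. In the setting of Corollary~\ref{cor:gap}, it disappears in the limit when the coupling may depend on the outcome. Theorems~\ref{thm:isotropic}--\ref{thm:sampled} provide the baseline against which a measured distance should be read. The exact formulas also provide test cases with a known global optimum for the nonconvex algorithm of~\cite[Sec.~5.1]{GMNW}.

Our results assume uniform node measures and, except for Erd\H{o}s--R\'enyi models, the exponents $p=q=2$. For Erd\H{o}s--R\'enyi models with $m>\sqrt2\,n$ and $n\nmid m$, we have proved bounds but not an exact value. We do not know whether the Euclid coupling remains optimal in that range, or more generally for every model with i.i.d.\ edge weights.

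\end{document}
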